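# Dimension-Free Rates of the $L_p$ Discrepancy for Large $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temlyakov used a greedy algorithm to construct, in every dimension $d$, sets of $m$ points with $L_p$ discrepancy at most $Cp^{1/2}m^{-1/2}$, $2\le p<\infty$. He obtained the same estimate for the symmetrized $L_p$ discrepancy. We determine how far the exponent $1/2$ can be raised for large $p$ if the estimate is to remain independent of $d$.

For the $L_p$ discrepancy with equal or nonnegative weights, the best exponent is $\frac12+\frac{1+o(1)}{2\log_2p}$ as $p\to\infty$. Arbitrary real weights can asymptotically at most double the second term. For the symmetrized discrepancy with equal weights, the second term has the much smaller order $(\ln p)/p$. The upper estimates are probabilistic.

*AMS classification:* 11K38, 41A63, 65D32.
*Key words and phrases:* Discrepancy, Symmetrized discrepancy, Exponent of discrepancy, Cubature formulas, Lower estimates.

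## 1. Introduction

This paper is devoted to estimates of discrepancy that do not depend on the dimension. We use the notation of Temlyakov [12]. For $x,y\in\Omega_d:=[0,1]^d$ let

$$B(x,y):=\prod_{j=1}^d\chi_{[0,x_j]}(y_j),\qquad H(x,y):=\prod_{j=1}^d\bigl(\chi_{[0,x_j]}(y_j)-\chi_{[x_j,1]}(y_j)\bigr).$$

With knots $\xi^1,\dots,\xi^m\in\Omega_d$ and weights $w_1,\dots,w_m$ we associate the function

$$\Delta(x):=\int_{\Omega_d}B(x,y)\,dy-\sum_{\mu=1}^m w_\mu B(x,\xi^\mu).$$

The function $\Delta^s$ is defined in the same way with $H$ in place of $B$. For equal weights $w_\mu=1/m$, denote

$$D(m,d)_p:=\inf_\xi\|\Delta\|_{L_p(\Omega_d)},\qquad D^s(m,d)_p:=\inf_\xi\|\Delta^s\|_{L_p(\Omega_d)}.$$

We write $D^+(m,d)_p$ or $D^o(m,d)_p$ if the first infimum is also taken over all nonnegative or all real weights, respectively.

By means of an incremental greedy algorithm it was proved in [12, Corollaries 5.1 and 5.2] that

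$$D(m,d)_p\le Cp^{1/2}m^{-1/2},\qquad D^s(m,d)_p\le Cp^{1/2}m^{-1/2},\qquad p\in[2,\infty).\tag{1.1}$$

In a fixed dimension the order of $D(m,d)_p$ is $m^{-1}(\ln m)^{(d-1)/2}$. This raises the question of how much of the loss in (1.1) is caused by the method and how much by uniformity in $d$. Define

$$\alpha(p):=\sup\Bigl\{\alpha:\ \sup_{m,d}m^\alpha D(m,d)_p<\infty\Bigr\},$$

and define $\alpha^+(p)$, $\alpha^o(p)$, $\alpha^s(p)$ similarly. Clearly $\alpha\le\alpha^+\le\alpha^o$. As in [12], errors are absolute. The normalized problem is different; see [10].

These quantities have been studied for $p=2$, where $1/\alpha^o(2)$ is called the exponent of discrepancy. Wasilkowski and Woźniakowski [13], [14] proved that $1/\alpha^o(2)\le1.41274\ldots$. A theorem of Matoušek [8] gives $1/\alpha(2)\ge1.0669$. For large finite $p$ we know of no earlier bounds better than

$$1/2\le\alpha(p)\le1/1.0669,$$

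which follow from (1.1) and [8].

For $p=\infty$ one has $D(m,d)_\infty\le Cd^{1/2}m^{-1/2}$ (see [6]). Dick [5] recently proved that the exponent of $m$ here cannot be improved, even at the cost of an arbitrary power of $d$.

Throughout the paper $C,c,C_1,\dots$ are positive absolute constants, $p_0$ is a sufficiently large absolute constant, and constants in $O(\cdot)$ are absolute. Denote

$$\vartheta(p):=\frac{\ln\ln p}{\ln^2p}.$$

Our main result follows from Theorems 3.1 and 4.1 below.

**Theorem 1.1.** *For $p\ge p_0$ we have*

$$\alpha(p)=\frac12+\frac1{2\log_2p}+O(\vartheta(p)).$$

*The same relation holds for $\alpha^+(p)$.*

Thus the exponent $1/\alpha(p)$ of the $L_p$ discrepancy equals $2-(2+o(1))/\log_2p$. For real weights, Theorems 3.1 and 4.2 give

$$\frac1{2\log_2p+C}\le\alpha^o(p)-\frac12\le\frac1{\log_2p}+C\vartheta(p),\qquad p\ge p_0.$$

The two estimates in (1.1) look alike, but the second is much closer to optimal (see Theorems 5.1 and 5.2).

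**Theorem 1.2.** *For $p\ge p_0$ we have*

$$c\,\frac{\ln p}{p}\le\alpha^s(p)-\frac12\le C\,\frac{\ln p}{p}.$$

The method also applies to the $L_\infty$ discrepancy in logarithmic dimension.

**Theorem 1.3.** *Let $K\ge p_0$, $m\ge m_0(K)$, and $d=\lceil K\ln m\rceil$. Then*

$$D(m,d)_\infty=m^{-\frac12-\frac1{2\log_2K}+O(\vartheta(K))}.$$

For comparison, [5, Lemma 2.2] gives in this range a lower estimate with $(3+o(1))/\log_2K$ in place of $1/(2\log_2K)$.

We do not find $\alpha(p)$ for any individual $p$. We also leave open the sharp constants for $\alpha^o$ and $\alpha^s$. Our upper estimates use random choices, so they are not constructive in the sense of [12].

In Section 2 we reduce upper estimates to a univariate inequality. Sections 3 and 4 treat the ordinary discrepancy, and Section 5 treats the symmetrized one.

## 2. Cubature Formulas with Equal Weights

For a random variable $X$ denote $[X]_r:=(\mathbb E|X|^r)^{1/r}$. The Euclidean norm is denoted by $|\cdot|$. We need the following known theorem.

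**Theorem 2.1** [1]. *Let $v_1,\dots,v_n$ be vectors in a Euclidean space with $|v_i|\le1$. There are random signs $\epsilon_1,\dots,\epsilon_n$, not necessarily independent, such that for every vector $\theta$,*

$$\mathbb E\exp\Bigl(\sum_i\epsilon_i\langle\theta,v_i\rangle\Bigr)\le e^{20|\theta|^2}.$$

In particular,

$$\Bigl[\sum_i\epsilon_i\langle\theta,v_i\rangle\Bigr]_r\le Cr^{1/2}|\theta|,\qquad r\ge2.\tag{2.1}$$

The upper estimates of [13], [14] rest on a relation between integration and $L_2$ approximation and use unequal weights. We prove a relation of this kind for equal weights and higher moments. The proof uses repeated halving, a classical device (see [9]). It has been combined with subgaussian signs in, for instance, [2] and [3]. Let $E_V(f)$ be the $L_2$ distance from $f$ to a subspace $V$.

**Theorem 2.2.** *Let $N\ge1$, $r\ge2$, $m\in\mathbb N$, and let $V$ be a space of step functions on $\Omega_d$ with $\dim V\le N$. There are random points $\xi^1,\dots,\xi^m$ such that for every Borel function $f$ with $|f|\le1$,*

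$$\Bigl[\int f-\frac1m\sum_{\mu=1}^mf(\xi^\mu)\Bigr]_r\le C\Bigl(\frac rm\Bigr)^{1/2}\Bigl(E_V(f)+\Bigl(\frac{rN}m\Bigr)^{1/4}\Bigr).$$

**Proof.** The case $m<r$ is trivial. For $m\ge r$ set

$$\tau:=(rN/m)^{1/2},\qquad A:=(N/\tau)^{1/2}.$$

Then $A\ge1$ and $A(r/m)^{1/2}=\tau^{1/2}$.

Let $\Phi_0(y)$ be the vector of values of an orthonormal basis of $V$. Put $\Phi(y):=\Phi_0(y)$ if $|\Phi_0(y)|\le A$, and $\Phi(y):=0$ otherwise. The second case occurs on a set of measure at most $\tau$. Let $\hat f$ be the vector of coefficients of $f$ in this basis, and let $h:=f-\langle\hat f,\Phi\rangle$. Then

$$|\hat f|\le1,\qquad|h|\le2A,\qquad\|h\|_2^2\le E_V(f)^2+\tau.$$

The construction of the points does not depend on $f$. Start with $n_0=2^Lm\ge m^2$ independent uniform points. Given the points $y^1,\dots,y^{n_l}$ of stage $l<L$, where $n_l=2^{-l}n_0$, write $\delta_i(g):=g(y^{2i-1})-g(y^{2i})$. Apply Theorem 2.1 to

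$$v_i:=\bigl(\delta_i(\Phi)/(4A),\ e_i/2\bigr),\qquad i=1,\dots,n_l/2,$$

where $e_i$ are the coordinate vectors of $\mathbb R^{n_l/2}$. Keep $y^{2i-1}$ if $\epsilon_i=1$, and keep $y^{2i}$ otherwise.

Let $Q_l(g)$ be the mean of $g$ over the points of stage $l$. Then

$$Q_{l+1}(g)-Q_l(g)=n_l^{-1}\sum_i\epsilon_i\delta_i(g).$$

We apply (2.1), conditionally on stage $l$, with $\theta=(4A\hat f,(2\delta_i(h))_i)$ for $g=f$ and with $\theta=(0,(2\delta_i(h^2))_i)$ for $g=h^2$. Denoting $s_l:=[Q_l(h^2)]_r^{1/2}$, we obtain

$$[Q_{l+1}(f)-Q_l(f)]_r\le Cr^{1/2}\bigl(An_l^{-1}+s_ln_l^{-1/2}\bigr),\tag{2.2}$$

$$s_{l+1}^2\le s_l^2+CA(r/n_l)^{1/2}s_l.\tag{2.3}$$

Hoeffding's inequality gives

$$\Bigl[Q_0(f)-\int f\Bigr]_r\le Cr^{1/2}/m,\qquad s_0^2\le\|h\|_2^2+CA^2r^{1/2}/m\le\|h\|_2^2+C\tau.$$

By (2.3), $s_{l+1}\le s_l+CA(r/n_l)^{1/2}$. Summing a geometric progression, we get $s_l\le E_V(f)+C\tau^{1/2}$ for all $l$. It remains to sum (2.2) over $l<L$. ■

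We now choose $V$. Let $h_{j,i}$, $j\ge0$, $0\le i<2^j$, be the $L_2$-normalized Haar function supported on $[i2^{-j},(i+1)2^{-j})$. For $\rho\ge1$ and $0<\beta\le1/8$ define

$$c_{j,i}(t):=\int_0^th_{j,i},\qquad\omega_{j,i}:=(j+1)^2(i+1)^2,$$

$$S(t):=\sum_{j,i}(\rho\,\omega_{j,i})^\beta c_{j,i}(t)^2,\qquad W(t):=(1-t)^2+S(t).$$

**Corollary 2.1.** *Let $m\ge r\ge2$ and $\kappa:=\beta/2-\beta^2$. There is a random formula with $m$ knots and equal weights such that for all $x\in\Omega_d$,*

$$[\Delta(x)]_r\le C\Bigl(\frac rm\Bigr)^{1/2+\kappa}\Bigl(1+e^{3\beta d/(2\rho)}\prod_{j=1}^dW(1-x_j)^{1/2}\Bigr).\tag{2.4}$$

*The same holds for $\Delta^s$ with $W$ replaced by $1+4S$.*

**Proof.** Assign the cost $1$ to the constant function and the cost $\rho\,\omega_{j,i}$ to $h_{j,i}(1-y)$. The cost of a $d$-fold tensor product is the product of the costs. Since $\sum\omega_{j,i}^{-1}<3$, the reciprocals of the costs of all tensor products sum to at most $e^{3d/\rho}$. Hence those of cost at most $Ne^{-3d/\rho}$ span a space $V$ of dimension at most $N$.

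The coefficients of $\chi_{[0,1-t]}$ in the univariate basis are $1-t$ and $-c_{j,i}(t)$. By Parseval's identity,

$$E_V(B(x,\cdot))^2\le(Ne^{-3d/\rho})^{-\beta}\prod_jW(1-x_j).$$

For $H$ the univariate coefficients are $1-2t$ and $-2c_{j,i}(t)$, which gives the same bound with $1+4S$. Apply Theorem 2.2 with $N=(m/r)^{1-2\beta}$. ■

**Lemma 2.1.** *There is $C_1\ge1$ such that*

$$S(t)\le\bigl(C_1\rho\ln^2(e/t)\bigr)^\beta\,t(1-t/2),\qquad0<t\le1.$$

**Proof.** We have $\sum c_{j,i}(t)^2=t(1-t)$. For each $j$, only $i=\lfloor2^jt\rfloor$ can contribute, and $c_{j,i}(t)^2\le\min(2^jt^2,2^{-j})$. Therefore

$$\sum_{j,i}\omega_{j,i}^{1/4}c_{j,i}(t)^2\le t\sum_{j\ge0}(j+1)^{1/2}(1+2^jt)^{1/2}\min\bigl(2^jt,(2^jt)^{-1}\bigr)\le Ct\ln^{1/2}(e/t).$$

By Hölder's inequality,

$$S(t)\le\rho^\beta\bigl(Ct\ln^{1/2}(e/t)\bigr)^{4\beta}\bigl(t(1-t)\bigr)^{1-4\beta}.$$

Finally, $(1-t)^{1-4\beta}\le(1-t)^{1/2}\le1-t/2$. ■

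## 3. Upper Estimates for the Discrepancy

**Theorem 3.1.** *For all $p\in[2,\infty)$ and $m,d\in\mathbb N$,*

$$D(m,d)_p\le Cp^{1/2}m^{-\frac12-\frac1{2\log_2p+C}}.$$

**Proof.** By monotonicity of the $L_p$ norms it suffices to consider $p\ge p_0$. Set

$$\ell:=\ln p,\qquad\rho:=\frac{3p}{\ell^2},\qquad\beta:=\frac{\ln(2-1/\ell)}{\ln(27C_1p)}.\tag{3.1}$$

Then $\beta\le1/\ell\le1/8$ and $1/\kappa=2\log_2p+O(1)$.

For $t\ge p^{-2}$ we have $\ln(e/t)\le3\ell$, so Lemma 2.1 gives $S(t)\le(2-1/\ell)t(1-t/2)$. Since $(1-t)^2=1-2t(1-t/2)$, it follows that

$$W(t)\le e^{-t/(2\ell)},\qquad p^{-2}\le t\le1.\tag{3.2}$$

The function $t\ln^{2\beta}(e/t)$ increases on $(0,1]$. Hence the same lemma gives

$$W(t)\le1+2p^{-2},\qquad0\le t\le p^{-2}.\tag{3.3}$$

Consequently,

$$e^{3\beta p/(2\rho)}\int_0^1W(t)^{p/2}\,dt\le p^{1/2}\bigl(p^{-2}e^{1/p}+4\ell/p\bigr)\le1.$$

Thus the last factor in (2.4) has $L_p(\Omega_d)$ norm at most $2$ for every $d$.

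If $m\ge p$, take $r=p$ in (2.4). By Fubini's theorem some realization of the knots satisfies

$$\|\Delta\|_p\le C(p/m)^{1/2+\kappa}.$$

For $m<p$ this inequality follows from $|\Delta|\le1$. Since $p^\kappa\le e$, the theorem is proved. ■

**Proof of the upper estimate in Theorem 1.3.** Use (3.1) with $p:=K\ln^3K$. Then

$$\kappa=\frac1{2\log_2K}+O(\vartheta(K)).$$

By (3.2) and (3.3), the last factor in (2.4) is at most

$$1+\exp\bigl(d\ell/(2p)+d/p^2\bigr)\le2m^{C/\ln^2K}.$$

Let $\Gamma$ be the uniform grid in $\Omega_d$ with step $1/(md)$, and take $r:=\ln\#\Gamma$. For fixed $K$ and large $m$ we have $r\le CK\ln^2m\le m$. Monotonicity of $B(x,y)$ in $x$ gives $\|\Delta\|_\infty\le\max_\Gamma|\Delta|+1/m$. Also,

$$\mathbb E\max_\Gamma|\Delta|\le e\max_{x\in\Gamma}[\Delta(x)]_r\le Cr\,m^{-1/2-\kappa+C/\ln^2K}.$$

For $m\ge m_0(K)$ this gives the required estimate. ■

## 4. Lower Estimates for the Discrepancy

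**Theorem 4.1.** *Let $p\ge p_0$ and $m\ge m_0(p)$. There is $d\le p\ln m$ such that*

$$D^+(m,d)_p\ge m^{-\frac12-\frac1{2\log_2p}-C\vartheta(p)}.$$

**Theorem 4.2.** *Let $p\ge p_0$ and $m\ge m_0(p)$. There is $d\le p\ln m$ such that*

$$D^o(m,d)_p\ge m^{-\frac12-\frac1{\log_2p}-C\vartheta(p)}.$$

Discarding nonnegative off-diagonal terms is a standard step for formulas with nonnegative weights (see [11]). In Theorem 4.1 we apply it to one level of a biased Walsh expansion. Theorem 4.2 uses a rank argument of the kind found in [5] and [7].

Both proofs use the parameters

$$\ell:=\ln p,\qquad t:=\ell^3/p,\qquad n:=\lceil p/\ell^2\rceil,\qquad q:=\frac1{2tn},\qquad d:=kn.$$

They satisfy

$$qtd=k/2,\qquad q\le1/(2\ell),\qquad k\le td/\ell.\tag{4.1}$$

The integer $k$ will be chosen separately in each proof so that, for $m\ge m_0(p)$,

$$k=\frac{\ln m}{\ell}\Bigl(1+O\Bigl(\frac{\ln\ell}\ell\Bigr)\Bigr).\tag{4.2}$$

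In particular, $d\le p\ln m$, and $d\to\infty$ as $m\to\infty$.

Let $\psi(u):=\min(1,pu)$ and $a:=\int_0^1\psi=1-1/(2p)$. Let $g$ be the continuous function that equals $1$ on $[0,t]$, equals $0$ on $[t+1/p,1]$, and is linear in between. Let $U$ be a random variable with density $\psi/a$. Direct integration gives

$$b_1:=\mathbb Eg(U)=\frac ta,\qquad b_2:=\mathbb Eg(U)^2=\frac{t-1/(6p)}a.$$

Both numbers are $t(1+O(\ell^{-3}))$. For a given cubature formula define

$$g_{\mu j}:=g(1-\xi_j^\mu),\qquad v_\mu:=w_\mu a^{-d}\prod_j\psi(1-\xi_j^\mu),\qquad\varepsilon:=e^{4k/\ell}\|\Delta\|_p.$$

**Lemma 4.1.** *For any real weights and every $z\in\{0,1,2\}^d$ we have, with $0^0:=1$,*

$$\Bigl|\sum_\mu v_\mu\prod_j(1-g_{\mu j})^{z_j}-\prod_j\mathbb E(1-g(U))^{z_j}\Bigr|\le\varepsilon.$$

**Proof.** We have $\psi=1$ wherever $g<1$. Hence each function $\psi_j:=\psi(1-g)^{z_j}$ is nondecreasing from $0$ to $1$ and has Lipschitz constant at most $2p$. With $p'=p/(p-1)$ this gives $\|\psi_j'\|_{p'}\le(2p)^{1/p}$. Moreover,

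$$\prod_j\psi_j(1-y_j)=\int_{\Omega_d}B(x,y)\prod_j\psi_j'(1-x_j)\,dx.$$

By Hölder's inequality the left side in the lemma is at most $a^{-d}(2p)^{d/p}\|\Delta\|_p$. Finally, $a^{-d}(2p)^{d/p}\le(6p)^{d/p}\le e^{4k/\ell}$. ■

**Proof of Theorem 4.1.** Take $k:=\lceil\ln m/\ln(1/(10t))\rceil$, which satisfies (4.2). It suffices to prove that

$$\varepsilon\ge m^{-1/2}2^{-k/2}e^{-Ck/\ell}.\tag{4.3}$$

We may assume that $\varepsilon\le m^{-1/2}$. All $v_\mu$ are now nonnegative.

*Step 1.* We show that knots with regularly distributed coordinates carry a substantial part of the weight. Lemma 4.1 with $z=0$ gives $|\sum v_\mu-1|\le\varepsilon$.

For $\sigma=1,2$, the function $g^\sigma-b_\sigma$ is a linear combination of $1$, $1-g$, $(1-g)^2$ whose coefficients have absolute sum at most $4$. Therefore, for $i\ne j$,

$$\Bigl|\sum_\mu v_\mu(g_{\mu i}^\sigma-b_\sigma)(g_{\mu j}^\sigma-b_\sigma)\Bigr|\le16\varepsilon.$$

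It follows that

$$\sum_\mu v_\mu\Bigl(\frac1d\sum_jg_{\mu j}^\sigma-b_\sigma\Bigr)^2\le16m^{-1/2}+\frac2d.$$

For fixed $p$ the right side tends to zero as $m\to\infty$. Let $G$ be the set of indices $\mu$ such that

$$\sum_jg_{\mu j}\le td(1+1/\ell),\qquad\sum_jg_{\mu j}^2\ge td(1-1/\ell).\tag{4.4}$$

By Chebyshev's inequality, $\sum_{\mu\in G}v_\mu\ge1/2$ for $m\ge m_0(p)$. Hence

$$\sum_{\mu\in G}v_\mu^2\ge\frac1{4m}.\tag{4.5}$$

*Step 2.* Equip $\{0,1\}^d$ with the product probability $\pi$ for which $\pi(z_j=1)=q$. Norms in the rest of this proof are those of $L_2(\pi)$. Define

$$F_\mu(z):=\prod_j(1-z_jg_{\mu j}),\qquad F(z):=\prod_j(1-z_jb_1).$$

By Lemma 4.1, $\|\sum v_\mu F_\mu-F\|\le\varepsilon$. The functions

$$\varphi_I(z):=\prod_{j\in I}\frac{q-z_j}{\sqrt{q(1-q)}},\qquad I\subset\{1,\dots,d\},$$

are orthonormal, and

$$\langle F_\mu,\varphi_I\rangle=(q(1-q))^{|I|/2}\prod_{j\in I}g_{\mu j}\prod_{j\notin I}(1-qg_{\mu j})\ge0.\tag{4.6}$$

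Let $P$ be the orthogonal projector onto the span of the $\varphi_I$ with $|I|=k$. By (4.6),

$$\Bigl\|P\sum_\mu v_\mu F_\mu\Bigr\|^2\ge\sum_{\mu\in G}v_\mu^2\|PF_\mu\|^2.\tag{4.7}$$

*Step 3.* If $u_j\in[0,1]$ and $\sum u_j\ge k$, then summing over distinct indices one at a time gives

$$k!\sum_{|I|=k}\prod_{j\in I}u_j\ge\Bigl(\sum_ju_j-k\Bigr)^k.$$

Also, $1-u\ge e^{-u/(1-q)}$ for $0\le u\le q$. Thus, for $\mu\in G$,

$$\|PF_\mu\|^2\ge\frac{(q(1-q))^k}{k!}\Bigl(\sum_jg_{\mu j}^2-k\Bigr)^k\exp\Bigl(-\frac{2q}{1-q}\sum_jg_{\mu j}\Bigr).$$

Using (4.1), (4.4), and $k!\le ek(k/e)^k$, we get for $m\ge m_0(p)$

$$\|PF_\mu\|^2\ge\frac{(k/2)^k}{k!}e^{-k-Ck/\ell}\ge2^{-k}e^{-C'k/\ell}.\tag{4.8}$$

On the other hand, the choice of $k$ gives

$$\|PF\|^2\le\binom dkq^kb_1^{2k}\le\Bigl(\frac{et}{2a^2}\Bigr)^k\le(2t)^k\le\frac{5^{-k}}m.$$

Combining this with (4.5), (4.7), and (4.8), we obtain

$$\varepsilon\ge m^{-1/2}\Bigl(\tfrac12\,2^{-k/2}e^{-C'k/(2\ell)}-5^{-k/2}\Bigr).$$

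For $p\ge p_0$ and $m\ge m_0(p)$ this implies (4.3). ■

**Proof of the lower estimate in Theorem 1.3.** Let $d'\le K\ln m\le d$ be the dimension given by Theorem 4.1 for $p=K$. In $\Delta(x)$ let the last $d-d'$ coordinates of $x$ increase to $1$. The limit is the function $\Delta$ of a $d'$-dimensional formula with weights $0$ or $1/m$. Hence $D(m,d)_\infty\ge D^+(m,d')_K$. ■

**Proof of Theorem 4.2.** Take $k:=\lceil\ln m/\ln(e(n-2))\rceil$, which satisfies (4.2). For $m\ge m_0(p)$ we have

$$\binom dk\ge\frac{(e(n-1))^k}{ek}\ge2m,\qquad(en)^k\le me^{Ck/\ell}.\tag{4.9}$$

With $\pi$ and $F_\mu$ as above, consider two matrices indexed by $z,z'\in\{0,1\}^d$:

$$X_{z,z'}:=\sqrt{\pi(z)\pi(z')}\sum_\mu v_\mu F_\mu(z)F_\mu(z'),$$

$$Y_{z,z'}:=\sqrt{\pi(z)\pi(z')}\prod_j\mathbb E(1-g(U))^{z_j+z_j'}.$$

The rank of $X$ is at most $m$. By Lemma 4.1, the Hilbert–Schmidt norm of $X-Y$ is at most $\varepsilon$.

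The matrix $Y$ is the $d$th tensor power of a positive semidefinite $2\times2$ matrix with trace $1-q(2b_1-b_2)$ and determinant $q(1-q)(b_2-b_1^2)$. The eigenvalues of the latter are therefore

$$\lambda_1=qt(1+O(1/\ell)),\qquad\lambda_0=1-2qt(1+O(1/\ell)).$$

By (4.9), the eigenvalue $\lambda:=\lambda_1^k\lambda_0^{d-k}$ of $Y$ has multiplicity at least $2m$. Since $qt=1/(2n)$,

$$\lambda\ge(2en)^{-k}e^{-Ck/\ell}\ge m^{-1}2^{-k}e^{-C'k/\ell}.$$

The matrix $X$ vanishes on an $m$-dimensional subspace of the corresponding eigenspace. Consequently,

$$\varepsilon\ge m^{1/2}\lambda\ge m^{-1/2}2^{-k}e^{-C'k/\ell}.$$

The theorem now follows from (4.2). ■

## 5. The Symmetrized Discrepancy

**Theorem 5.1.** *For all $p\in[2,\infty)$ and $m,d\in\mathbb N$,*

$$D^s(m,d)_p\le Cp^{1/2}m^{-1/2-c(\ln p)/p}.$$

**Theorem 5.2.** *Let $p\ge p_0$ and $m\ge m_0(p)$. There is $d\le2\log_2m$ such that every formula with $m$ knots in $\Omega_d$ and $\sum|w_\mu|\le1$ satisfies*

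$$\|\Delta^s\|_p\ge m^{-1/2-C(\ln p)/p}.$$

The condition on the weights covers both the incremental and the relaxed greedy formulas discussed in [12, Section 5].

In large dimensions we prove Theorem 5.1 by reflecting selected coordinates of random points. The underlying cancellation between points on opposite faces of the cube was noted for $p=2$ in [4]. For $u\in[0,1]$ write $u^*:=\min(u,1-u)$.

**Proof of Theorem 5.1.** As in Theorem 3.1, we may assume that $p\ge p_0$ and $M:=m/p\ge1$. Since $p^{(\ln p)/p}$ is bounded, it suffices to prove the bound $CM^{-1/2-c(\ln p)/p}$.

*Step 1.* Take $\rho=1$, $\beta=1/8$, and $r=p$ in Corollary 2.1. By Lemma 2.1 the function $S$ is bounded by an absolute constant. Hence, with some $C_2\ge1$,

$$D^s(m,d)_p\le CM^{-1/2-3/64}e^{C_2d}.$$

This settles the case $d\le d_0:=\lfloor(\ln M)/(64C_2)\rfloor$.

*Step 2.* Let $d>d_0$. Put $b:=\lceil20p/\ln p\rceil$ and $k:=\lfloor d_0/b\rfloor$, so that $2^k\le M^{1/64}$. Fix disjoint blocks $I_1,\dots,I_k\subset\{1,\dots,d\}$ of size $b$.

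For almost every $y$ there is a unique $j\in I_i$ minimizing $y_j^*$. Let $T_i$ replace this coordinate by $1-y_j$. The maps $T_i$ are commuting measure-preserving involutions. Let $\bar H(x,y)$ be the mean of $H(x,\cdot)$ over the $2^k$ points of the orbit of $y$. It has the same integral in $y$ as $H(x,y)$, and $|\bar H|\le1$.

If $x_j^*>y_j^*$ for one of the selected coordinates, then $x_j$ lies strictly between $y_j$ and $1-y_j$. In that case $\bar H(x,y)=0$. By symmetry, the probability that $j$ is selected in its block and $y_j^*\ge x_j^*$ equals $(1-2x_j^*)^b/b$. Therefore

$$\int\bar H(x,y)^2\,dy\le\prod_{i=1}^kv_i(x),\qquad v_i(x):=\frac1b\sum_{j\in I_i}(1-2x_j^*)^b.\tag{5.1}$$

*Step 3.* For uniformly distributed $x$, the variables $(1-2x_j^*)^b$ are independent, lie in $[0,1]$, and have mean $1/(b+1)$. Thus $\int e^{\theta bv_i}\,dx\le\exp(e^\theta)$ for $\theta>0$. Taking $e^\theta=b/8$, we get

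$$\operatorname{mes}\{v_i>1/8\}\le(8e/b)^{b/8}\le8^{-p},\qquad p\ge p_0.$$

Since $v_i\le1$, it follows that $\|v_i\|_p\le1/4$. The blocks are disjoint, so

$$\Bigl\|\prod_iv_i^{1/2}\Bigr\|_p\le2^{-k}.\tag{5.2}$$

*Step 4.* Take the orbits of $n:=\lfloor m2^{-k}\rfloor$ independent uniform points. Add fewer than $2^k$ arbitrary points to obtain $m$ knots. By (5.1) and Bernstein's inequality,

$$[\Delta^s(x)]_p\le C\Bigl((p/n)^{1/2}\prod_iv_i(x)^{1/2}+p/n+2^k/m\Bigr).$$

By (5.2) and Fubini's theorem, some realization satisfies

$$\|\Delta^s\|_p\le C\bigl(M^{-1/2}2^{-k/2}+2^kM^{-1}\bigr)\le C'M^{-1/2}2^{-k/2}.$$

Since $k\ge c(\ln M)(\ln p)/p-2$, the proof is complete. ■

**Proof of Theorem 5.2.** We test the formula on smoothed indicators of $2^d$ cells and compare the results in the quasinorm of $\ell_s$, $s<1$. Set

$$\gamma:=1/p,\qquad s:=1-\gamma,\qquad\delta:=\gamma^2.$$

For $\tau\in[\frac12-\gamma,\frac12+\gamma]$ define on $[0,1]$

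$$f(u):=\min(1,u^*/\delta),\qquad g_\tau(u):=\max\bigl(-1,\min(1,(u-\tau)/\delta)\bigr),$$

$$h_{\tau,\pm1}:=(f\pm sg_\tau)/2.$$

Given $\tau_1,\dots,\tau_d$ and $\omega\in\{-1,1\}^d$, put

$$\lambda_\omega:=\prod_j\int_0^1h_{\tau_j,\omega_j},\qquad\nu_\omega:=\sum_\mu w_\mu\prod_jh_{\tau_j,\omega_j}(\xi_j^\mu).$$

*Step 1.* A Lipschitz function $g$ on $[0,1]$ with $g(0)=-g(1)$ has the representation

$$g(y)=-\frac12\int_0^1g'(x)H(x,y)\,dx.$$

Both $f$ and $sg_\tau$ are of this kind. Their derivatives have $L_1$ norm at most $2$ and are bounded by $1/\delta$. Hence $\|g'/2\|_{p'}\le\delta^{-1/p}$ for each of them. By Hölder's inequality, the error of the formula on any tensor product of such functions is at most

$$\varepsilon:=p^{2d/p}\|\Delta^s\|_p.$$

Expanding the products, we get

$$\lambda_\omega-\nu_\omega=2^{-d}\sum_{I\subset\{1,\dots,d\}}e_I\prod_{j\in I}\omega_j,\qquad|e_I|\le\varepsilon.$$

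Parseval's identity gives

$$\sum_\omega|\lambda_\omega-\nu_\omega|^2\le\varepsilon^2.\tag{5.3}$$

*Step 2.* We estimate $\phi(u,\tau):=|h_{\tau,1}(u)|^s+|h_{\tau,-1}(u)|^s$.

Suppose first that $|u-\tau|\ge\delta$. Then $|g_\tau(u)|=1$, so

$$\phi(u,\tau)=\Bigl(\frac{f(u)+s}2\Bigr)^s+\Bigl|\frac{f(u)-s}2\Bigr|^s.$$

If $f(u)\le s$, concavity gives $\phi\le2^\gamma s^s\le e^{\gamma(\ln2-s)}\le1$. If $f(u)>s$, then

$$\phi\le(1-\gamma/2)^s+(\gamma/2)^s\le1-\frac{s\gamma}2+\frac\gamma2(2p)^\gamma\le1+C\gamma^2\ln p.$$

Suppose now that $|u-\tau|<\delta$. Then the numbers $h_{\tau,\pm1}(u)$ are nonnegative with sum $1$, so $\phi\le2^\gamma\le1+\gamma$. For fixed $u$ and uniformly distributed $\tau$, this case has probability at most $\delta/\gamma=\gamma$. Thus

$$\mathbb E_\tau\phi(u,\tau)\le1+C\gamma^2\ln p,\qquad u\in[0,1].$$

Choose $\tau_1,\dots,\tau_d$ independently. The function $|\cdot|^s$ is subadditive, and $\sum|w_\mu|^s\le m^\gamma$. Hence for some choice of the $\tau_j$,

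$$\sum_\omega|\nu_\omega|^s\le\sum_\mu|w_\mu|^s\prod_j\phi(\xi_j^\mu,\tau_j)\le m^\gamma e^{Cd\gamma^2\ln p}.\tag{5.4}$$

*Step 3.* We have $\int h_{\tau,\pm1}=(1-\delta\pm\zeta)/2$, where $\zeta=s(1-2\tau)$ and $|\zeta|\le2\gamma$. The terms linear in $\zeta$ cancel in the sum of the $s$th powers. By Taylor's formula,

$$\sum_\omega\lambda_\omega^s\ge2^{\gamma d}e^{-Cd\gamma^2}.\tag{5.5}$$

Take $d:=\lceil(1+C_3\gamma\ln p)\log_2m\rceil$ with $C_3$ sufficiently large. For $p\ge p_0$ and $m\ge m_0(p)$ we have $d\le2\log_2m$, and the right side of (5.4) is at most half that of (5.5). Subadditivity, Hölder's inequality, and (5.3) now give

$$\tfrac12\,2^{\gamma d}e^{-Cd\gamma^2}\le\sum_\omega|\lambda_\omega-\nu_\omega|^s\le2^{d(1-s/2)}\varepsilon^s.$$

Since $1-s/2=\gamma+s/2$ and $s\ge1/2$, we conclude that

$$\|\Delta^s\|_p\ge\tfrac14\,2^{-d/2}p^{-2d/p}e^{-2Cd\gamma^2}\ge m^{-1/2-C'(\ln p)/p}$$

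for $m\ge m_0(p)$. ■
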